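# The Price of Finite Memory for Independence Samplers with Regularly Varying Weights

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

An independence sampler (Hastings, 1970; Tierney, 1994) approximates a target distribution $\Pi$ by accepting or rejecting i.i.d. proposals from a distribution $Q$. When the weight function $w=d\Pi/dQ$ is unbounded, it is not geometrically ergodic. For this case Roberts and Rosenthal (2011) gave upper and lower bounds on the convergence time, which in their examples are close but not equal: 50 against 24, or 2640 against 1450.

Their upper bound is specific to the Metropolis acceptance rule. Their lower bound uses only the fact that a point must be proposed before it is visited, so it holds for every acceptance rule, including rules that remember the past. In this paper we ask whether some rule attains the lower bound, and how much memory such a rule needs.

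We answer this when $\Pi(w>v)$ is regularly varying with index $-\beta<0$, as it is in all of their non-geometric examples. Consider time-homogeneous rules with $J$ states of memory, reversible or not, for which the position and memory jointly converge to a law with marginal $\Pi$. As the total variation tolerance tends to zero, the smallest possible limiting ratio of the convergence time to the lower bound is exactly

$$\left(\frac{\Gamma(J+1+\beta)}{J^{1+\beta}\,\Gamma(J)}\right)^{1/\beta}$$

(Theorem 10, Corollary 11). Thus no finite memory closes the gap. The optimum is attained by an explicit "budget sampler", which needs neither $\beta$ nor the normalising constant. For $J=1$ it is the Metropolis rule. With one real number as its memory, it attains the lower bound itself, with limiting ratio 1. For a class of lighter weight tails, including the lognormal, this last sampler still has limiting ratio 1, while for every finite memory the ratio tends to infinity (Theorem 12).

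Polynomial convergence rates for the Metropolis rule were obtained by Jarner and Roberts (2002), Andrieu et al. (2022), and Deligiannidis et al. (2024). Exact integral formulae appear in Smith and Tierney (1996) and Brown (2026), and these give another route to the constant for that one rule. Block and Polyanskiy (2023) studied the general problem of selecting one of $n$ proposals. Shin et al. (2026) showed that the Metropolis rule satisfies the best fixed-threshold rejection sampling bound. They and Kurennoy et al. (2026) also showed that it is minimax optimal when the weights are bounded. For unbounded weights, the importance Markov chain of Andral et al. (2024) holds each point for a nearly deterministic time, and Bertholom et al. (2026) proved polynomial and geometric rates for it under moment conditions; see also Bozzi (2026). That chain has a scale parameter and uses a variable number of proposals per step. Our results differ from these in giving, for a fixed pair $(\Pi,Q)$ and one proposal per step, the best asymptotic constant for each size of memory.

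## 2. Preliminaries.

Let $\Pi$ and $Q$ have positive densities $\pi$ and $q$ on a measure space $\mathcal X$, and let $w=\pi/q$. We assume throughout that $\operatorname{ess\,sup}w=\infty$. Let $Y_1,Y_2,\ldots$ be i.i.d. from $Q$, and let $W_n=w(Y_n)$. We write $W$ for a generic $W_n$, so $\mathbf E W=1$, and $Z$ for a draw from $\Pi$. For $v>0$, put

$$\bar\Pi(v)=\Pi(w>v),\qquad \bar Q(v)=Q(w>v),\qquad h(v)=\mathbf E(W-v)_+,\qquad m(v)=\mathbf E\min(1,W/v).$$

Note that $\bar\Pi(v)=h(v)+v\,\bar Q(v)$, and that $h$ decreases continuously and strictly from 1 to 0.

By a *sampler* we mean a time-homogeneous Markov chain $(X_n,I_n)$, started from a fixed point $(x,i)$, of the following form. At step $n$ it uses $(X_{n-1},I_{n-1},Y_n)$ and fresh independent randomness to *accept* ($X_n=Y_n$) or *reject* ($X_n=X_{n-1}$), and to choose the new *memory* $I_n$. The rule may depend on $\Pi$ and $Q$ in any way.

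It is a *$J$-state* sampler if the memory takes values in $\{1,\ldots,J\}$; the case $J=\infty$ stands for an arbitrary memory space. It is *valid* if the law of $(X_n,I_n)$ converges in total variation to a probability measure with first marginal $\Pi$. That limit is then stationary.

Write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$ and $d_n=\|\mathcal L(X_n)-\Pi\|$. For $0<\epsilon<1$, the *convergence time* $T(\epsilon)$ is the least $n$ such that $d_k\le\epsilon$ for all $k\ge n$. We shall compare it with

$$n_*(\epsilon)=h^{-1}(\epsilon).$$

The reason is the following simplified form of Theorem 8 of Roberts and Rosenthal (2011).

**Proposition 1.** *Every sampler satisfies $d_n\ge h(n)$ for all $n\ge w(x)$.*

**Proof.** Let $A=\{w>n\}$. Since $x\notin A$, the event $X_n\in A$ requires one of $Y_1,\ldots,Y_n$ to lie in $A$. Hence $d_n\ge\Pi(A)-nQ(A)=h(n)$. ∎

## 3. The Budget Sampler.

The Metropolis rule keeps a point of large weight $a$ for a geometric time with mean about $a$. We would like to keep that mean but reduce the variability. To do so, we give the point a budget of about $a$, and charge it the weight of each proposal that it rejects.

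Fix $J\in\{1,2,\ldots,\infty\}$. For finite $J$, let $\lceil v\rceil_a=(a/J)\lceil Jv/a\rceil$ be $v$ rounded up to a multiple of $a/J$. For $J=\infty$, let $\lceil v\rceil_a=v$ and $a/J=0$. The *budget sampler of order $J$* has states $(x,b)$, where $b=\lceil v\rceil_{w(x)}$ for some $0<v\le w(x)$.

Given $(X_{n-1},B_{n-1})$, it draws $Y_n$ and two independent uniform variables $U_n,U_n'$ on $(0,1)$. With $a=w(X_{n-1})$ and $V_n=B_{n-1}-U_n\,a/J$, it sets

$$(X_n,B_n)=\begin{cases}\big(X_{n-1},\ \lceil V_n-W_n\rceil_a\big), & W_n<V_n,\\[3pt] \big(Y_n,\ \lceil W_n-U_n'\min(a,W_n)\rceil_{W_n}\big), & W_n\ge V_n.\end{cases}\tag{1}$$

For finite $J$ this is a $J$-state sampler, with memory $JB_n/w(X_n)$. For $J=1$ the variable $V_n$ is uniform on $(0,a)$, so (1) is the Metropolis rule. Multiplying $w$ and $B_0$ by a common constant does not change $\{X_n\}$, so unnormalised weights may be used.

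Let $\Lambda(dx,dv)=Q(dx)\,\mathbf 1_{0<v\le w(x)}\,dv$, and let $\tilde\Pi$ be the image of $\Lambda$ under $(x,v)\mapsto(x,\lceil v\rceil_{w(x)})$. Both are probability measures with first marginal $\Pi$.

**Lemma 2.** *The measure $\tilde\Pi$ is stationary for (1).*

**Proof.** If $(X_0,B_0)\sim\tilde\Pi$, then $(X_0,V_1)\sim\Lambda$. It suffices to show that the new state, before rounding, also has law $\Lambda$. Let $f$ be bounded and measurable. Rejections and acceptances contribute respectively

$$\iint Q(dx)\,Q(dy)\int_0^{(w(x)-w(y))_+}f(x,u)\,du\qquad\text{and}\qquad \iint Q(dx)\,Q(dy)\int_{(w(y)-w(x))_+}^{w(y)}f(y,u)\,du$$

to the expectation of $f$. For the second term, note that the values of $v$ leading to acceptance form an interval of length $\min(w(x),w(y))$, and that the new value is uniform on an interval of the same length. After exchanging $x$ and $y$ in the second term, the two terms add up to $\int f\,d\Lambda$. ∎

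**Remark.** Keeping a slice variable between iterations and updating it non-reversibly is an idea of Neal (2020), who translates it by an amount chosen by the user. The exchange of intervals in Lemma 2 resembles the weight allocation of Suwa and Todo (2010). For $J=\infty$ the budget is a relative of the classical chain $v\mapsto|v-W|$ (Feller, 1971, Section VI.11), and has the same stationary density $\bar Q(v)$.

## 4. Coupling Bounds.

We first bound the probability of a long run of rejections. For $a>0$, let $F_n(a)$ be distributed as $\mathrm{Binomial}(n,m(a/J))/J$ if $J<\infty$, and as $(W_1+\cdots+W_n)/a$ if $J=\infty$. Put

$$s_n(a)=\mathbf P[F_n(a)<1],\qquad g_n(a)=\mathbf E\,(1-F_n(a))_+,\qquad r_n=\mathbf E\,g_n(w(Z)).$$

For $J=1$ we have $r_n=\mathbf E[(1-m(w(Z)))^n]$, which is the upper bound in Corollary 7 of Roberts and Rosenthal (2011).

**Lemma 3.** *The probability that (1) rejects its first $n$ proposals is at most $s_n(w(x))$ if it starts from $(x,b)$, and at most $r_n$ if it starts from $\tilde\Pi$.*

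**Proof.** Let $a=w(x)$. We claim that the probability from $(x,b)$ is at most $\mathbf P[F_n(a)<b/a]$. For $J=\infty$ this is immediate from (1).

For finite $J$, the events $\{W_j\ge(1-U_j)a/J\}$ are independent, each with probability $m(a/J)$. A rejection never increases the budget, and on such an event it lowers the budget by at least $a/J$. The budget remains positive, so $n$ rejections require fewer than $Jb/a$ of the first $n$ events to occur. This proves the claim.

The first statement follows since $b\le a$. The second follows by averaging, since under $\tilde\Pi$ the ratio $b/a$ is, given $x$, uniform on $\{1/J,\ldots,1\}$ or on $(0,1]$. ∎

Following Roberts and Rosenthal (2011), we now run two copies $(X_n,B_n)$ and $(X_n',B_n')$ with the same random inputs $(Y_n,U_n,U_n')$. Let $\tau$ be the first time that their states agree; they agree from then on. When $J>1$, a single common acceptance need not merge the budgets, but two consecutive ones do.

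**Lemma 4.** *If $\max(B_n,B_n')\le W_{n+1}\le W_{n+2}$, then $\tau\le n+2$.*

**Proof.** Both copies accept $Y_{n+1}$. Their budgets are then at most $W_{n+1}$, so both accept $Y_{n+2}$. They do so with the same value $a=W_{n+1}$, so (1) gives them the same budget. ∎

**Lemma 5.** *Choose $c$ with $h(c)\le1/10$, and let $\kappa=8/\bar Q(2c)^2$. From any two states with budgets $b$ and $b'$, we have $\mathbf E\tau\le4(b+b')+\kappa$.*

**Proof.** Let $L(v)=(v-c)_+$. Consider one step from a state with weight $a$ and budget $b$, and let $R=(\lceil V_1-W_1\rceil_a)_+$, so that $0\le R\le b$. The new budget equals $R$ after a rejection, and is at most $W_1$ after an acceptance. Hence $L(B_1)\le L(R)+L(W_1)$.

We have $\mathbf E[R\,|\,W_1]=(b-W_1)_+$. This is clear for $J=\infty$. For finite $J$, given $W_1$, the variable $\lceil V_1-W_1\rceil_a$ has mean $b-W_1$ and is supported on two consecutive multiples of $a/J$, between which the positive part is linear. Thus $\mathbf ER=b-1+h(b)$. By convexity $L(R)\le(R/b)L(b)$, so

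$$\mathbf EL(B_1)-L(b)\ \le\ h(c)-(1-h(b))\,L(b)/b.$$

The right side is always at most $1/10$, and is at most $-7/20$ when $b\ge2c$.

Let $E_n=\{\max(B_n,B_n')<2c\}$. The conditional mean of the next increment of $L(B_n)+L(B_n')$ is therefore at most $-\frac14+\frac9{20}\mathbf 1_{E_n}$. Summing over $n<\min(\tau,N)$ and letting $N\to\infty$ gives

$$\tfrac14\,\mathbf E\tau\ \le\ b+b'+\tfrac9{20}\sum_{n\ge0}\mathbf P[\tau>n,\,E_n].$$

Finally, let $p=\mathbf P[2c\le W_1\le W_2]\ge\bar Q(2c)^2/2$. By Lemma 4, $p\,\mathbf P[\tau>n,\,E_n]\le\mathbf P[\tau\in\{n+1,n+2\}]$. So the sum is at most $2/p$, which gives the stated bound. ∎

Now start the first copy from any state $(x,b)$ and the second from $\tilde\Pi$, and let $t_n=\mathbf P[\tau>n]$.

**Theorem 6.** *The budget sampler is valid, with $d_n\le t_n$. Furthermore, for all integers $k,n,\ell\ge1$,*

$$t_{k+n+\ell}\ \le\ r_n+s_n(w(x))+k\,\mathbf E\,s_n(W)+t_k\,\frac{8\,\mathbf E\max_{j\le n}W_j+\kappa}{\ell}.\tag{2}$$

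**Proof.** Lemma 2 and the coupling inequality give $d_n\le\|\mathcal L(X_n,B_n)-\tilde\Pi\|\le t_n$. By Lemma 5, $\tau<\infty$ almost surely, so $t_n\to0$.

For (2), consider steps $k+1,\ldots,k+n$. By Lemma 3, the stationary copy rejects throughout these steps with probability at most $r_n$. The first copy does so with probability at most $\mathbf E\,s_n(w(X_k))$. Since $X_k$ is one of $x,Y_1,\ldots,Y_k$, this is at most $s_n(w(x))+k\,\mathbf E\,s_n(W)$.

If instead each copy accepts at least once, then both budgets at time $k+n$ are at most $W^*=\max(W_{k+1},\ldots,W_{k+n})$. By Lemma 5 and Markov's inequality, the copies then fail to meet within $\ell$ further steps with conditional probability at most $(8W^*+\kappa)/\ell$. Failure also requires $\tau>k$, and that event is independent of $W^*$. Taking expectations gives the last term of (2). ∎

## 5. Lower Bounds for Finite Memory.

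For finite $J$, let $G$ have the Gamma distribution with shape $J$ and mean 1, independently of everything else. For $J=\infty$, let $G=1$. We shall use the following theorem of O'Cinneide (1991), which extends a variance inequality of Aldous and Shepp (1987).

**Proposition 7.** *Let $H$ be the absorption time of a continuous-time Markov chain started among $J<\infty$ transient states. Then $\mathbf Ef(H)\ge\mathbf Ef(G\,\mathbf EH)$ for every convex function $f$.*

Consider now an arbitrary valid $J$-state sampler, with $J<\infty$ and limit law $\mu$. Put

$$\Delta_j=\|\mathcal L(X_j,I_j)-\mu\|,\qquad D_n=\Delta_0+\cdots+\Delta_{n-1}.$$

Validity implies that $D_n=o(n)$.

**Theorem 8.** *For every such sampler, every $n\ge1$ and every $v\ge w(x)$,*

$$d_n\ \ge\ \mathbf E\big[(WG-n)_+\,\mathbf 1_{W>v}\big]-(D_n+\sqrt n)\,\bar Q(v).$$

**Proof.** Let $K_y(i,i')$ be the probability, from the state $(y,i)$, of rejecting the next proposal and moving to memory $i'$. Let $\alpha_j(y)$ be the row vector whose $i$th entry is the probability, given $Y_j=y$, that step $j$ accepts and sets the memory to $i$. Let $\alpha(y)$ be the corresponding vector when the preceding state has law $\mu$. Since $Y_j$ is independent of the preceding state,

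$$\alpha_j(y)f\le\alpha(y)f+\Delta_{j-1}\qquad\text{for all } f\in[0,1]^J.$$

Let $A=\{w>v\}$, so that $x\notin A$. Splitting according to the time of the last acceptance,

$$\mathbf P[X_n\in A]=\int_A\sum_{j=1}^n\alpha_j(y)K_y^{\,n-j}\mathbf 1\;Q(dy)\ \le\ \int_A\Big(\sum_{j=0}^{n-1}\alpha(y)K_y^{\,j}\mathbf 1+D_n\Big)\,Q(dy).\tag{3}$$

Apply the same splitting to the chain started from $\mu$, and discard the event that there is no acceptance. This gives $\Pi(A')\ge\int_{A'}\sum_{j<n}\alpha(y)K_y^{\,j}\mathbf 1\,Q(dy)$ for all $n$ and all measurable $A'$. Hence

$$\sum_{j\ge0}\alpha(y)K_y^{\,j}\mathbf 1\le w(y)\qquad\text{for $Q$-almost every } y.\tag{4}$$

Fix such a $y$. Let $N$ be the lifetime of the killed chain with initial sub-probability vector $\alpha(y)$ and transition matrix $K_y$, so that $\mathbf P[N>j]=\alpha(y)K_y^{\,j}\mathbf 1$. Then $\mathbf EN\le w(y)$ by (4), and the last sum in (3) equals $\mathbf E\min(N,n)$.

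Let $H=e_1+\cdots+e_N$, where the $e_i$ are i.i.d. standard exponential variables independent of $N$. Then $\mathbf EH\le w(y)$. Also

$$\min(N,n)\ \le\ \min(H,n)+\Big|\sum_{i\le\min(N,n)}(e_i-1)\Big|,$$

and the last term has mean at most $\sqrt n$.

Let $p=\mathbf P[N>0]$, and suppose $p>0$. Given $N>0$, the variable $H$ is the absorption time of the continuous-time chain with sub-generator $K_y-I$, and its mean is at most $w(y)/p$. Because the mean is finite, every state that this chain can reach is transient; the other states can be made transient without affecting $H$. Proposition 7 with $f(u)=-\min(u,n)$ now gives

$$\mathbf E\min(H,n)\ \le\ p\,\mathbf E\min\big(w(y)G/p,\,n\big)\ \le\ \mathbf E\min\big(w(y)G,\,n\big).$$

The outer inequality is trivial if $p=0$. Substituting in (3),

$$\mathbf P[X_n\in A]\ \le\ \mathbf E\big[\min(WG,n)\,\mathbf 1_{W>v}\big]+(D_n+\sqrt n)\,\bar Q(v).$$

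Subtracting this from $\Pi(A)=\mathbf E[WG\,\mathbf 1_{W>v}]$ completes the proof. ∎

Define $g(u)=\mathbf E(G-1/u)_+$ for $u>0$. This function is continuous and non-decreasing, with values in $[0,1]$. Take $v=\delta n$ in Theorem 8, and use $\bar Q(v)\le\bar\Pi(v)/v$. For each fixed $\delta>0$ we obtain, as $n\to\infty$,

$$d_n\ \ge\ \mathbf E\big[g(w(Z)/n)\,\mathbf 1_{w(Z)>\delta n}\big]-o\big(\bar\Pi(\delta n)\big).\tag{5}$$

## 6. Matching the Bounds.

We first suppose that, for some $0<\beta<\infty$,

$$\lim_{v\to\infty}\bar\Pi(\lambda v)/\bar\Pi(v)=\lambda^{-\beta}\qquad\text{for all }\lambda>0.\tag{6}$$

By Karamata's theorem (Bingham et al., 1987, Chapter 1), for each $\rho>\beta$ we then have $v^\rho\,\bar\Pi(v)\to\infty$ and

$$\mathbf E\big[w(Z)^\rho\,\mathbf 1_{w(Z)\le v}\big]\ \sim\ \frac{\beta}{\rho-\beta}\,v^\rho\,\bar\Pi(v).\tag{7}$$

Let $C_J=\mathbf E\,G^{1+\beta}$, that is,

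$$C_J=\frac{\Gamma(J+1+\beta)}{J^{1+\beta}\,\Gamma(J)}\quad(J<\infty),\qquad C_\infty=1.$$

The substitution $s=1/u$ shows that

$$\int_0^\infty g(u)\,\beta u^{-\beta-1}\,du\ =\ \mathbf E\int_0^G(G-s)\,\beta s^{\beta-1}\,ds\ =\ \frac{C_J}{1+\beta}.\tag{8}$$

**Lemma 9.** *Under (6), we have $h(n)\sim\bar\Pi(n)/(1+\beta)$ and $r_n\sim C_J\,h(n)$. Also $\mathbf E\,s_n(W)=O(h(n)/n)$, and $s_n(a)=o(h(n))$ for each fixed $a$.*

**Proof.** By (6), for each $\delta>0$ the measures $\mathbf P[w(Z)/v\in du]/\bar\Pi(v)$ converge weakly on $(\delta,\infty)$ to $\beta u^{-\beta-1}du$ as $v\to\infty$. Since $h(v)=\mathbf E(1-v/w(Z))_+$, it follows from (8) with $G=1$ that $h(v)\sim\bar\Pi(v)/(1+\beta)$.

Next we bound $s_n$. We apply Markov's inequality to $e^{-F_n(a)}$ if $J=\infty$, and to $e^{-JF_n(a)}$ if $J<\infty$. Since $1-e^{-u}\ge\frac12\min(1,u)$ and $m$ is non-increasing, this gives $s_n(a)\le C e^{-n\,m(a)/2}$, with $C$ depending only on $J$. Also $m(a)\ge m(1)/(1+a)$. So for each $\rho>0$ there is a constant $C'$ such that

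$$g_n(a)\ \le\ s_n(a)\ \le\ C'\,(1+a^\rho)\,n^{-\rho}\qquad\text{for all } a \text{ and } n.\tag{9}$$

Take $\rho=\beta+2$. Then (9) gives $s_n(a)=o(h(n))$. By (7) it also gives

$$\mathbf E\,s_n(W)\ \le\ \bar Q(n)+C'n^{-\beta-2}\Big(1+\mathbf E\big[w(Z)^{\beta+1}\mathbf 1_{w(Z)\le n}\big]\Big)\ =\ O\big(\bar\Pi(n)/n\big).$$

It remains to treat $r_n$. We claim that $g_n(nu)\to g(u)$ for each $u>0$. For $J=\infty$ this is the law of large numbers. For finite $J$ we have $n\,m(nu/J)\to J/u$. So $JF_n(nu)$ converges in law to the number $P$ of arrivals in $[0,1/u]$ of a Poisson process of rate $J$. Realising $G$ as the $J$th arrival time shows that $\mathbf E(1-P/J)_+=\mathbf E(G-1/u)_+$, as claimed.

The functions $g_n$ are non-decreasing and bounded by 1, and $g$ is continuous, so this convergence is locally uniform. Therefore

$$\mathbf E\big[g_n(w(Z))\,\mathbf 1_{w(Z)>\delta n}\big]\big/\bar\Pi(n)\ \longrightarrow\ \int_\delta^\infty g(u)\,\beta u^{-\beta-1}\,du.$$

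By (7) and (9), the corresponding ratio for $\{w(Z)\le\delta n\}$ has upper limit at most $C'\beta\delta^2/2$. Letting $\delta\to0$ and using (8) gives $r_n\sim C_J\,h(n)$. ∎

We can now prove our main result.

**Theorem 10.** *Assume (6), and let $J\in\{1,2,\ldots,\infty\}$.*

*(a) Every valid $J$-state sampler satisfies $\liminf_{n\to\infty}d_n/h(n)\ge C_J$.*

*(b) The budget sampler of order $J$, from any starting state, satisfies $\lim_{n\to\infty}d_n/h(n)=C_J$.*

**Proof.** For $J=\infty$, part (a) is Proposition 1. For finite $J$, (5) and the weak convergence used in Lemma 9 give

$$\liminf_{n\to\infty}\frac{d_n}{\bar\Pi(n)}\ \ge\ \int_\delta^\infty g(u)\,\beta u^{-\beta-1}\,du.$$

Now let $\delta\to0$, and use (8) and Lemma 9.

For (b), let $\theta_N=t_N/h(N)$. By (a) and Theorem 6, it suffices to show that $\limsup\theta_N\le C_J$. Fix $0<\delta<1/3$, and apply (2) with $k=\ell=\lceil\delta N\rceil$ and $n=N-2k$. By Lemma 9,

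$$\theta_N\ \le\ (C_J+C''\delta)(1-2\delta)^{-\beta}+o(1)+\eta_N\,\theta_k,\tag{10}$$

where $C''$ does not depend on $\delta$, and

$$\eta_N=\frac{h(k)}{h(N)}\cdot\frac{8\,\mathbf E\max_{j\le n}W_j+\kappa}{\ell}.$$

The first factor tends to $\delta^{-\beta}$. The second tends to 0, because $\mathbf E\max_{j\le n}W_j\le v+n\,h(v)$ for every $v$. Thus $\eta_N\to0$.

For all large $N$ we have $k<N$ and $\eta_N\le1/2$, so (10) shows by induction that $\{\theta_N\}$ is bounded. The last term of (10) therefore tends to 0. Letting $N\to\infty$ and then $\delta\to0$ finishes the proof. ∎

**Corollary 11.** *Assume (6). Every valid $J$-state sampler has $\liminf_{\epsilon\to0}T(\epsilon)/n_*(\epsilon)\ge C_J^{1/\beta}$, and the budget sampler of order $J$ has $T(\epsilon)/n_*(\epsilon)\to C_J^{1/\beta}$.*

**Proof.** For fixed $\lambda>0$ we have $h(\lambda n_*(\epsilon))\sim\lambda^{-\beta}\epsilon$ as $\epsilon\to0$. If $\lambda^\beta<C_J$, then for small $\epsilon$, Theorem 10(a) gives $d_n>\epsilon$ at $n=\lfloor\lambda n_*(\epsilon)\rfloor$. If $\lambda^\beta>C_J$, then for small $\epsilon$, Theorem 10(b) gives $d_n\le\epsilon$ for all $n\ge\lambda n_*(\epsilon)$. ∎

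**Remark.** Under (6), the Metropolis rule thus has $d_n\sim r_n\sim\Gamma(1+\beta)\,\bar\Pi(n)$. So the upper bound of Roberts and Rosenthal (2011) is asymptotically exact, and no valid rule without memory has a smaller constant, even if it is non-reversible.

**Remark.** The ratio $C_J^{1/\beta}$ is the power mean of order $\beta$ of the size-biased version of $G$, so it is non-decreasing in $\beta$. For $J=1$ it runs from $e^{1-\gamma}\doteq1.526$ (where $\gamma$ is Euler's constant) to infinity. For fixed $\beta$ and large $J$ it equals $1+(1+\beta)/(2J)+O(J^{-2})$, so each further bit of memory roughly halves the excess time.

We next turn to lighter tails. The function $h$ is the tail of a distribution on $[0,\infty)$, namely the stationary law of the budget when $J=\infty$. It is *subexponential* if the sum of two independent variables with this tail has tail asymptotic to $2h$. In that case the following facts hold (Foss et al., 2013, Chapters 2, 3 and 5); the third is the theorem of Veraverbeke (1977).

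(i) $h(v+u)\sim h(v)$ for each fixed $u$, and $e^{sv}h(v)\to\infty$ for each $s>0$.

(ii) If two independent non-negative variables have tails asymptotic to positive multiples of $h$, then so does their sum.

(iii) If $\zeta_1,\zeta_2,\ldots$ are i.i.d. with finite negative mean and $\mathbf E(\zeta_1-v)_+\sim h(v)$, then $\mathbf P[\sup_{n\ge0}(\zeta_1+\cdots+\zeta_n)>v]\sim h(v)/|\mathbf E\zeta_1|$.

**Theorem 12.** *Suppose that $h$ is subexponential, and that $h(\lambda v)/h(v)\to0$ as $v\to\infty$ for every $\lambda>1$. Then, as $\epsilon\to0$,*

*(a) every valid sampler with finitely many memory states has $T(\epsilon)/n_*(\epsilon)\to\infty$;*

*(b) the budget sampler of order $\infty$, from any starting state, has $T(\epsilon)/n_*(\epsilon)\to1$.*

**Proof.** Fix $0<\delta<1/3$. For finite $J$ the variable $G$ is unbounded, so $g(\delta)>0$. By (5), for all large $n$,

$$d_n\ \ge\ \tfrac12\,g(\delta)\,\bar\Pi(\delta n)\ \ge\ \tfrac12\,g(\delta)\,h(\delta n)\ >\ h(2\delta n).$$

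Hence $\liminf T(\epsilon)/n_*(\epsilon)\ge1/(2\delta)$. Since $\delta$ is arbitrary, this proves (a).

For (b), use the coupling of Theorem 6, and let $M_n=\max(B_n,B_n')$. By (1), $M_n\le\max(M_{n-1}-W_n,\,W_n)$. Let $\xi_n=\max(-W_n,\,W_n-c)$, where $c$ is now chosen so large that $\mathbf E\xi_1<-(1-\delta)$. Then

$$M_n-M_{n-1}\ \le\ \xi_n+c\,\mathbf 1_{M_{n-1}\le c}.$$

Let $S=\sup_{n\ge0}\sum_{j=1}^n(\xi_j+1-\delta)$, and let $k_n$ be the number of times $0\le j<n$ at which $M_j\le c$. Summing the last inequality and using $M_n\ge0$ gives

$$c\,k_n\ \ge\ (1-\delta)n-M_0-S.$$

So either $M_0+S>(1-2\delta)n$, or $k_n\ge\delta n/c$.

Whenever $M_j\le c$, Lemma 4 shows that the copies have met by time $j+2$ with conditional probability at least $p=\mathbf P[c\le W_1\le W_2]>0$. Applying the strong Markov property at the first, third, fifth, … such times, we obtain

$$t_{n+1}\ \le\ \mathbf P[M_0+S>(1-2\delta)n]+(1-p)^{\delta n/(2c)}.$$

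Now $\mathbf P[M_0>v]=h(v)$ for $v\ge b$. For $v\ge1$ we have $\mathbf E(\xi_1+1-\delta-v)_+=h(v+c-1+\delta)$, so by (i) and (iii) the tail of $S$ is asymptotic to a positive multiple of $h$. Since $M_0$ and $S$ are independent, (i) and (ii) give $t_{n+1}=O\big(h((1-2\delta)n)\big)$.

By the second hypothesis on $h$, it follows that $d_n\le h((1-3\delta)n)$ for all large $n$. Hence $\limsup T(\epsilon)/n_*(\epsilon)\le1/(1-3\delta)$. Letting $\delta\to0$, and using Proposition 1 for the lower limit, proves (b). ∎

## 7. Example #1: Exponential Distributions.

Let $\Pi$ and $Q$ be exponential distributions with rates 1 and $k>1$. Then $w(x)=e^{(k-1)x}/k$. With $\beta=1/(k-1)$, we find for $v\ge1/k$ that

$$\bar\Pi(v)=(kv)^{-\beta},\qquad h(v)=(1-1/k)\,(kv)^{-\beta}.$$

The unit interval example of Roberts and Rosenthal (2011), with proposal density $(r+1)x^r$, is the image of this one under $x\mapsto e^{-x}$, with $k=r+1$. Corollary 11 gives the following values.

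Optimal limiting values of $T(\epsilon)/n_*(\epsilon)$:

| $k$ | $\beta$ | $J=1$ | $J=2$ | $J=4$ | $J=\infty$ |
|---|---|---|---|---|---|
| 1.1 | 10 | 5.76 | 3.44 | 2.26 | 1 |
| 2 | 1 | 2 | 1.5 | 1.25 | 1 |
| 3 | 1/2 | 1.77 | 1.38 | 1.19 | 1 |
| 5 | 1/4 | 1.65 | 1.32 | 1.16 | 1 |

For $k=2$ the result is especially simple: the best error with $J$ states of memory is asymptotic to $(1+1/J)/(4n)$.

These values are limits as $\epsilon\to0$, but the column $J=1$ agrees well with the bounds of Roberts and Rosenthal at $\epsilon=0.01$. Their ratios are $50/24\doteq2.08$ for $k=2$, and $2640/1450\doteq1.82$ for $k=3$. For $k=5$ we have $n_*(0.01)=8{,}192{,}000$, and multiplying by $1.65$ gives about 13.5 million, against their upper bound of 14 million. (Their lower bound of 4 million used a threshold that was not optimised.)

## 8. Example #2: Normal Distributions.

Let $\Pi=N(0,1)$ and $Q=N(0,\sigma^2)$, with $0<\sigma<1$. With $\beta=\sigma^2/(1-\sigma^2)$, we have for $v>\sigma$ that

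$$\bar\Pi(v)=\mathbf P\big[Z^2>2\beta\log(v/\sigma)\big]\ \sim\ \frac{(\sigma/v)^\beta}{\sqrt{\pi\beta\log v}}\qquad(v\to\infty).$$

So (6) holds, and the budget sampler of order $J$ satisfies

$$d_n\ \sim\ \frac{C_J}{1+\beta}\,\frac{(\sigma/n)^\beta}{\sqrt{\pi\beta\log n}}.$$

For $\sigma=0.5$ and $\sigma=0.2$ the exponents are $1/3$ and $1/24$. The logarithmic factor makes the decay look somewhat faster, in line with the exponents $0.4$ and $1/20$ which Roberts and Rosenthal estimated numerically. The limiting time ratios for the Metropolis rule are $1.69$ and $1.55$, and one bit of memory reduces them to $1.34$ and $1.27$.

Now suppose instead that the proposal has the right variance but the wrong mean, so $Q=N(\theta,1)$ with $\theta\ne0$. Then $\log W\sim N(-\theta^2/2,\,\theta^2)$. The integrated tail $h$ of this lognormal law is subexponential (Embrechts et al., 1997, Section 1.4). For $\lambda>1$ we have $\bar Q(\lambda u)/\bar Q(u)\to0$, and hence $h(\lambda v)=\lambda\int_v^\infty\bar Q(\lambda u)\,du=o(h(v))$.

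Theorem 12 therefore applies. As $\epsilon\to0$, the budget sampler of order $\infty$ needs a vanishing fraction of the iterations required by the Metropolis rule, or by any other valid rule with finite memory.

## 9. Discussion.

For regularly varying weights, we have found the best asymptotic total variation error of a valid sampler with any given size of memory, together with a sampler that attains it. We draw three conclusions for that setting:

- Both bounds of Roberts and Rosenthal (2011) are asymptotically sharp, for different problems. The upper bound describes the best sampler without memory, and the lower bound describes the best sampler of all.
- The gap between them comes from the variability of holding times. With $J$ states of memory, the best that can be done with a point of large weight $a$ is to hold it for a time distributed roughly as $aG$.
- Knowing $\Pi$ and $Q$ in advance gives no first-order advantage. Our lower bounds allow rules designed for the particular pair, while the optimal rule (1) uses only unnormalised weights.

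Our optimality statements are asymptotic for a fixed pair $(\Pi,Q)$, and they concern the law of $X_n$ rather than ergodic averages. We do not claim that the budget sampler improves on the Metropolis rule at every $n$, or when the weights are bounded. It would be interesting to know whether a similar trade-off holds for proposals that depend on the current state.
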